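\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\ext}{ext}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Extreme points of a ball about a finitely supported measure:\\
a proof by counting affine functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that, on a separable metric space, every extreme point of
a Prokhorov or Kantorovich ball about a probability measure supported on at most
$n$ points is supported on at most $n+1$ points. This contains the theorem of
Owhadi and Scovel, who obtained $n+2$ points on Borel subsets of Polish spaces,
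and the bound cannot be lowered in general. The proof starts from the
definitions of the two distances and uses no couplings, tightness or Choquet
theory. It rests on two facts: disjoint convex sets in finite dimensions can be
separated by a hyperplane, and any $n+2$ affine functions of $n$ variables are
linearly dependent.
\end{abstract}

\section{Introduction}

In his work on optimization under ambiguity, Wozabal \cite[Cor.~1]{Wozabal}
considered a Kantorovich ball about a measure with $n$ atoms on a compact metric
space, and bounded the number of atoms of its extreme points by $n+3$. Owhadi
and Scovel \cite[Thm.~2.1]{OS} lowered the bound to $n+2$, allowed the domain to
be any Borel subset of a Polish metric space, and included the Prokhorov metric.
Later Gao and Kleywegt \cite{GK}, and by a shorter argument on proper spaces
Yue, Kuhn and Wiesemann \cite[Thm.~4]{YKW}, showed that suitable linear
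functionals on a Wasserstein ball about such a measure have a maximizer with at
most $n+1$ atoms. These last results identify the right number, but they concern
one maximizer of a given functional and not every extreme point. The aim of this
note is an elementary proof of the theorem of Owhadi and Scovel. The proof gives
$n+1$ atoms, and it needs only that the metric space be separable.

Let us recall how the proof in \cite{OS} proceeds. Measures on a Borel subset of
a Polish space are tight, so the theorems of Strassen and Kantorovich--Rubinstein
exhibit the ball as the projection of a set of couplings. That set is defined by
finitely many moment constraints, and Winkler's theorem \cite{Winkler} describes
its extreme points. It remains to lift each extreme point of the ball to an
extreme coupling. For this one shows, by a change of topology, a
compactification and Choquet's theorem, that every nonempty weakly closed convex
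set of probability measures on such a space has an extreme point. The step
concerning moment constraints has elementary proofs, see Pinelis \cite{Pinelis}
and the recent papers \cite{BNS,HKW}, but substituting one of them leaves the
tightness, the two duality theorems and the lifting in place.

Our argument takes place in the ball itself. Unwinding either definition shows
that the ball is described by inequalities $\int f_v\,d\mu\le\ell(v)$, indexed
by $v\in\R^n$, whose left side is concave and whose right side is affine in $v$.
Cut $\mu$ into $n+2$ pieces. By separation, $\ell$ splits into $n+2$ affine
functions, each bounding the contribution of one piece. These functions satisfy
a linear relation, and its coefficients tell us how to reweight the pieces, in
two opposite directions, without leaving the ball.

The ingredients are known. Reweighting the cells of a partition along a linear
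relation is Pinelis's argument \cite[Thm.~1]{Pinelis} for finitely many moment
constraints, and perturbation by a bounded density goes back at least to Douglas
\cite{Douglas}. The functions $f_v$ are the $c$-transforms of semi-discrete
optimal transport \cite[Ch.~5]{PC}, and in the Kantorovich case they are given
by the McShane--Whitney extension formula \cite{McShane}. In the Prokhorov case
we use the integration over level sets familiar from the theory of
$\{0,1\}$-valued costs \cite[Ch.~1]{Villani}. The splitting of $\ell$ is the
sandwich theorem of convex analysis. What we add is the observation that this
splitting lets the reweighting argument handle the infinitely many constraints
that define the ball, so that there is no coupling to construct and nothing to
lift.

Section~\ref{sec_main} states the main result, Theorem~\ref{thm_main}. It also
states Theorem~\ref{thm_cost}, which recovers the Monge--Wasserstein result
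\cite[Thm.~2.3]{OS} by the same count of dimensions.
Section~\ref{sec_sharp} shows that $n+1$ atoms can occur. The whole proof of
Theorem~\ref{thm_main} is contained in Sections~\ref{sec_split},
\ref{sec_pf_main} and \ref{sec_pf_ball}.

\section{Main Results}\label{sec_main}

Let $(X,d)$ be a separable metric space. We write $\M(X)$ for its Borel
probability measures, $\Delta_n(X)$ for those whose support has at most $n$
points, and $\ext(C)$ for the set of extreme points of $C$. By separability a
measure is concentrated on its support, so $\Delta_n(X)$ consists of the convex
combinations of $n$ Dirac masses. Put $d(x,A):=\inf_{a\in A}d(x,a)$, with
$d(x,\emptyset)=\infty$, and $A^r:=\{x:d(x,A)<r\}$. The Prokhorov metric and the
Kantorovich extended metric are
\begin{align*}
d_{Pr}(\mu,\mu')&:=\inf\bigl\{r>0:\ \mu(A)\le\mu'(A^r)+r
   \text{ for all Borel } A\subset X\bigr\},\\
d_K(\mu,\mu')&:=\sup_f\int f\,d(\mu-\mu'),
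\end{align*}
where $f$ ranges over the $1$-Lipschitz functions integrable for both measures.
For $\hat d=d_{Pr}$ or $\hat d=d_K$, let
$B_\epsilon(\mu_n):=\{\mu\in\M(X):\hat d(\mu,\mu_n)\le\epsilon\}$.

\begin{thm}\label{thm_main}
Let $X$ be a separable metric space, $n\ge1$, $\epsilon>0$ and
$\mu_n\in\Delta_n(X)$. Then, for both the Prokhorov and the Kantorovich ball,
\[
\ext\bigl(B_\epsilon(\mu_n)\bigr)\subset\Delta_{n+1}(X).
\]
\end{thm}

Every subset of a Polish metric space is separable and
$\Delta_{n+1}(X)\subset\Delta_{n+2}(X)$, so this contains
\cite[Thm.~2.1]{OS}.

The two distances enter the proof only through the following description of the
ball. Let $Y$ be the support of $\mu_n$. Put $c:=d$ in the Kantorovich case and
$c:=\one_{d>\epsilon}$ in the Prokhorov case, and for $v\in\R^Y$ and $x\in X$
define
\[
f_v(x):=\min_{y\in Y}\bigl(v(y)+c(y,x)\bigr),\qquad
\ell(v):=\int v\,d\mu_n+\epsilon .
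\]
Each $f_v$ is Borel and bounded below. For fixed $x$, the function
$v\mapsto f_v(x)$ is concave, being a minimum of affine functions.

\begin{lem}\label{lem_ball}
In the setting of Theorem~\ref{thm_main}, a finite nonnegative Borel measure
$\mu$ on $X$ belongs to $B_\epsilon(\mu_n)$ if and only if
\begin{equation}\label{eq_ball}
\int f_v\,d\mu\le\ell(v)\qquad\text{for all } v\in\R^Y .
\end{equation}
\end{lem}

For a general cost function, Owhadi and Scovel state their result in terms of
couplings. Let $P_1,P_2:\M(X\times X)\to\M(X)$ be the two marginal maps. The
next theorem contains all three assertions of \cite[Thm.~2.3]{OS}. It is not
used in the proof of Theorem~\ref{thm_main}.

\begin{thm}\label{thm_cost}
Let $X$ be a separable metric space and $c:X\times X\to[0,\infty)$ any Borel
function. For $n\ge1$, $\epsilon>0$ and $\mu_n\in\Delta_n(X)$, let
\[
\Gamma:=\Bigl\{\nu\in\M(X\times X):\ P_1\nu=\mu_n,\ \int c\,d\nu\le\epsilon\Bigr\}.
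\]
Then $\ext(\Gamma)\subset\Delta_{n+1}(X\times X)$ and
\[
\ext(P_2\Gamma)\subset P_2\bigl(\ext(\Gamma)\bigr)\subset\Delta_{n+1}(X).
\]
\end{thm}

\section{Sharpness for a ball about an empirical measure}\label{sec_sharp}

Let $X=\{y_1,\dots,y_n,z\}$ consist of $n+1$ points at mutual distance $1$. Take
$\mu_n:=\frac1n\sum_{i=1}^n\delta_{y_i}$ and $0<\epsilon<1/n$. Here
$d=\one_{d>\epsilon}$, so the Prokhorov and Kantorovich balls coincide by
Lemma~\ref{lem_ball}. The measure
\[
\mu:=\mu_n+\epsilon(\delta_z-\delta_{y_1})
\]
has $n+1$ atoms. It lies in the ball, because
$\int f\,d(\mu-\mu_n)=\epsilon(f(z)-f(y_1))\le\epsilon$ for $1$-Lipschitz $f$.
Testing with $f=-\one_{\{y_1,\dots,y_k\}}$ shows that every $\mu'$ in the ball
satisfies
\[
\mu'\{y_1,\dots,y_k\}\ge\frac kn-\epsilon,\qquad k=1,\dots,n,
\]
and $\mu$ is the only probability measure for which all of these are equalities.
If $\mu$ is a proper convex combination of two members of the ball, then both
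must satisfy the equalities, so both equal $\mu$. Thus $\mu$ is extreme, and for
no $n$ can $n+1$ be replaced by $n$ in Theorem~\ref{thm_main}.

\section{Appendix}

\subsection{Affine majorants of concave functions}\label{sec_split}

We use the separation theorem in the following form \cite[Thm.~11.3]{Rock}: two
disjoint nonempty convex subsets of a finite-dimensional real vector space lie
in opposite closed half-spaces of some hyperplane. The next lemma is a standard
consequence.

\begin{lem}\label{lem_split}
Let $\Phi_1,\dots,\Phi_m:\R^k\to\R$ be concave, let $\ell:\R^k\to\R$ be affine,
and suppose that $\sum_j\Phi_j\le\ell$. Then there are affine functions
$\ell_j\ge\Phi_j$ with $\sum_j\ell_j=\ell$.
\end{lem}

\begin{proof}
For $m=1$ take $\ell_1=\ell$. For $m>1$, the function
$\Psi:=\ell-\sum_{j<m}\Phi_j$ is convex and $\Phi_m\le\Psi$. Hence the convex
sets $\{(v,s):s<\Phi_m(v)\}$ and $\{(v,s):s>\Psi(v)\}$ are disjoint, and a
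hyperplane separates them. Both sets project onto all of $\R^k$, so the
hyperplane is not vertical. It is therefore the graph of an affine function
$\ell_m$ with $\Phi_m\le\ell_m\le\Psi$. Now $\sum_{j<m}\Phi_j\le\ell-\ell_m$,
and we conclude by induction.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm_main}}\label{sec_pf_main}

Suppose that the support of $\mu\in B_\epsilon(\mu_n)$ contains $n+2$ distinct
points. Take disjoint open balls about them and add the rest of $X$ to the last
ball. This gives a Borel partition $A_1,\dots,A_{n+2}$ of $X$ with
$\mu(A_j)>0$ for all $j$.

The functions $v\mapsto\int_{A_j}f_v\,d\mu$ are concave, and by
Lemma~\ref{lem_ball} they are finite and their sum is at most $\ell$. By
Lemma~\ref{lem_split} there are affine functions $\ell_1,\dots,\ell_{n+2}$ on
$\R^Y$ such that
\[
\int_{A_j}f_v\,d\mu\le\ell_j(v)\quad\text{for all } v,
\qquad\qquad \sum_j\ell_j=\ell .
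\]
The affine functions on $\R^Y$ form a vector space of dimension at most $n+1$.
Hence $\sum_jt_j\ell_j=0$ for some $t_1,\dots,t_{n+2}\in[-1,1]$, not all zero.
The nonnegative measures
\[
\mu^\pm:=\sum_j(1\pm t_j)\,\mu|_{A_j}
\]
are distinct and have midpoint $\mu$. For every $v$ they satisfy
\[
\int f_v\,d\mu^\pm\le\sum_j(1\pm t_j)\,\ell_j(v)=\ell(v),
\]
so both lie in $B_\epsilon(\mu_n)$ by Lemma~\ref{lem_ball}. Thus $\mu$ is not
extreme. \qed

\subsection{Proof of Lemma \ref{lem_ball}}\label{sec_pf_ball}

For constant $v\equiv s$ we have $f_v\ge s$, so \eqref{eq_ball} gives
$s\,\mu(X)\le s+\epsilon$ for all $s\in\R$, which forces $\mu(X)=1$. We may
therefore assume in both directions that $\mu\in\M(X)$.

\medskip\noindent\emph{The Kantorovich case.}
The function $f_v$ is $1$-Lipschitz and $f_v\le v$ on $Y$. So if
$d_K(\mu,\mu_n)\le\epsilon$, then $\int\min(f_v,k)\,d\mu\le\ell(v)$ for every
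$k$, and letting $k\to\infty$ gives \eqref{eq_ball}. Conversely, a $1$-Lipschitz
function $f$ satisfies $f\le f_v$ for $v:=f|_Y$, so \eqref{eq_ball} gives
$\int f\,d\mu\le\int f\,d\mu_n+\epsilon$.

\medskip\noindent\emph{The Prokhorov case.}
The inequality $d_{Pr}(\mu,\mu_n)\le\epsilon$ says that
$\mu(A)\le\mu_n(A^r)+r$ for all Borel $A$ and all $r>\epsilon$. This is
equivalent to
\begin{equation}\label{eq_sets}
\mu\{x:d(x,S)>\epsilon\}\le\mu_n(Y\setminus S)+\epsilon
\qquad\text{for all } S\subset Y .
\end{equation}
Indeed, given $S$, take $A:=\{x:d(x,S)\ge r\}$, note that $A^r$ misses $S$, and
let $r\downarrow\epsilon$. In the other direction, given $A$ and $r>\epsilon$,
take $S:=Y\setminus A^r$ and note that $d(x,S)\ge r>\epsilon$ for $x\in A$.

Now \eqref{eq_ball} implies \eqref{eq_sets}: for $v:=\one_{Y\setminus S}$ we
have $f_v\ge0$ everywhere, and $f_v(x)\ge1$ when $d(x,S)>\epsilon$. Conversely,
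assume \eqref{eq_sets}. Adding a constant to $v$ adds it to both sides of
\eqref{eq_ball}, so we may suppose that $\min v=0$, and then $0\le f_v\le1$. If
$f_v(x)>t$, then $d(y,x)>\epsilon$ for every $y$ in the finite set
$S:=\{v\le t\}$. Hence \eqref{eq_sets} gives
\[
\int f_v\,d\mu=\int_0^1\mu\{f_v>t\}\,dt
\le\int_0^1\bigl(\mu_n\{v>t\}+\epsilon\bigr)\,dt\le\ell(v),
\]
which is \eqref{eq_ball}. \qed

\subsection{Proof of Theorem \ref{thm_cost}}

Let $Y$ be the support of $\mu_n$, let $\nu\in\Gamma$, and suppose that
$E_1,\dots,E_{n+2}$ is a Borel partition of $X\times X$ into sets of positive
$\nu$-measure. The first marginal of $\nu|_{E_j}$ is a measure on $Y$, which we
regard as a vector $p_j\in\R^Y$. The $n+2$ vectors
$\bigl(p_j,\int_{E_j}c\,d\nu\bigr)$ in $\R^Y\times\R$ satisfy a nontrivial
linear relation with coefficients $t_j\in[-1,1]$. The measures
$\nu^\pm:=\sum_j(1\pm t_j)\,\nu|_{E_j}$ then have the same first marginal and
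the same cost as $\nu$, so they belong to $\Gamma$. Their midpoint is $\nu$, and
$\nu^+(E_j)\ne\nu^-(E_j)$ for some $j$.

If $\nu\notin\Delta_{n+1}(X\times X)$, such a partition exists as in
Section~\ref{sec_pf_main}, so $\nu$ is not extreme. This proves the first
assertion, and with it $P_2(\ext(\Gamma))\subset\Delta_{n+1}(X)$.

If $P_2\nu\notin\Delta_{n+1}(X)$, we can choose the partition of the form
$E_j=X\times A_j$. Then $P_2\nu^+\ne P_2\nu^-$, so $P_2\nu$ is not extreme in
$P_2\Gamma$. Consequently every $\mu\in\ext(P_2\Gamma)$ has a finite support
$Z$. The fibre $\{\nu\in\Gamma:P_2\nu=\mu\}$ is then a nonempty polytope in
$\R^{Y\times Z}$, and we let $\nu$ be one of its vertices. If $\nu$ is a proper
convex combination of two members of $\Gamma$, the extremality of $\mu$ puts
both in the fibre, so both equal $\nu$. Hence $\mu\in P_2(\ext(\Gamma))$. \qed

\begin{rmk}
In the setting of Section~\ref{sec_pf_main}, a coupling $\nu\in\Gamma$ with
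$P_2\nu=\mu$ would supply the affine majorants
$v\mapsto\int_{Y\times A_j}\bigl(v(y)+c(y,x)\bigr)\,d\nu(y,x)$, whose sum is at
most $\ell$. The reweighting uses nothing about the coupling except these
finitely many affine functions. This explains why separation in finite
dimensions can take the place of the theorems of Strassen and
Kantorovich--Rubinstein.
\end{rmk}

\end{document}
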